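\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewenvironment{proof}{\noindent{\bf Proof:}}{\qed\par\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\par\medskip}

\newcommand{\complex}{{\mathbb C}}
\newcommand{\field}{{\mathbb F}}
\newcommand{\expct}{{\mathbb E}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\braket}[2]{\langle #1 | #2 \rangle}
\newcommand{\density}[1]{| #1 \rangle\!\langle #1 |}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\trnorm}[1]{\left\| #1 \right\|_{\mathrm{tr}}}
\newcommand{\size}[1]{\left| #1 \right|}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\support}{{\mathrm{supp}}}
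\newcommand{\defeq}{\stackrel{\mathsf{def}}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\sA}{{\mathsf A}}
\newcommand{\sC}{{\mathsf C}}
\newcommand{\sD}{{\mathsf D}}
\newcommand{\sF}{{\mathsf F}}
\newcommand{\sI}{{\mathsf I}}
\newcommand{\sQ}{{\mathsf Q}}
\newcommand{\sS}{{\mathsf S}}
\newcommand{\rI}{{\mathrm I}}
\newcommand{\pin}{p^{\mathrm{in}}}
\newcommand{\pout}{p^{\mathrm{out}}}

\title{{\bf A tight Quantum Substate Theorem\\ for measurement statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  By the Quantum Substate Theorem in the form due to Jain and Nayak, a
  message with observational divergence~$d$ from a fixed state can be
  compressed to about~$d/\delta^2$ bits with error~$\delta$, given
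  shared entanglement. Classical messages need only about~$d/\delta$
  bits. We determine how far the quantum bound can be improved when the
  receiver only has to reproduce the outcome of a measurement, unknown
  to the sender, with~$\ell$-bit outcomes. As~$\delta \to 0$, uniformly
  in~$d, \ell \geq 1$, the optimal worst-case cost is~$1+o(1)$ times
  \[
  \min \set{ \frac{d}{\delta^2}, \;\; \frac{\ell}{2} +
    \sqrt{ \frac{\ell^2}{4} + \frac{(1-2^{-\ell})^2 d^2}{\delta^2} } }
  \enspace.
  \]
  The lower bound also holds for interactive protocols. Thus the
  Jain--Nayak bound is asymptotically optimal for long outcomes, and
  improves to the classical dependence on~$\delta$ for short ones. We
  derive a one-way direct sum theorem whose loss is linear in~$1/\delta$,
  up to an additive~$\ell$, and relations with long outputs for which a
  quadratic loss is unavoidable. We also show that with entanglement and
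  interaction, the \emph{expected\/} cost is at most a constant times the
  sum of the relative entropy, $\ell$, and~$\log(1/\delta)$.
\end{abstract}

\section{Substates and measurement statistics}
\label{sec-intro}

Let~$\rho,\sigma$ be quantum states on a finite dimensional Hilbert
space~$\cH$. When~$\rho \preceq 2^c \sigma$, the state~$\rho$ is called a
\emph{$c$-substate\/} of~$\sigma$. In this case a party holding the
purification of~$\sigma$ has a measurement that succeeds with probability
exactly~$2^{-c}$, and on success leaves the state~$\rho$ in~$\cH$. Jain,
Radhakrishnan, and Sen~\cite{JRS09} showed that an approximate form of
this relation follows from a bound on the \emph{observational
divergence\/}
\[
\sD(\rho \| \sigma) \quad \defeq \quad \sup \set{
  \tr(M\rho) \log \frac{\tr(M\rho)}{\tr(M\sigma)} \;:\;
  0 \preceq M \preceq \rI, \; \tr(M\sigma) \neq 0 } \enspace,
\]
which exceeds the relative entropy~$\sS(\rho\|\sigma)$ by at most~$1$.
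(Logarithms are to base~$2$.) Jain and Nayak strengthened their result as
follows, where~$\sF(\rho,\rho') = \trnorm{\sqrt{\rho}\sqrt{\rho'}}^2$ is
the fidelity.

\begin{theorem}[Jain and Nayak~\cite{JN12}]
\label{thm-jn}
If~$\support(\rho) \subseteq \support(\sigma)$ and~$\eps \in (0,1)$, some
state~$\rho'$ satisfies~$\sF(\rho,\rho') \geq 1-\eps$
and~$(1-\eps)\,\rho' \preceq 2^{\sD(\rho\|\sigma)/\eps}\, \sigma$.
\end{theorem}

They also proved a converse, by which the dependence on divergence is
optimal up to a constant factor. In terms of error probabilities, however,
there is a gap between the quantum and the classical theorems.
Fidelity~$1-\eps$ only guarantees that probabilities change by at
most~$\sqrt{\eps}$. For divergence~$d$ and error~$\delta$ we therefore get
an exponent close to~$d/\delta^2$, as against~$d/\delta$ for commuting
states.

In applications to communication complexity, such as the one-way direct
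sum theorem~\cite{JRS08}, the state is a message that the receiver
measures, and only the outcome matters. We are then free to change the
Hilbert space, the states, and the measurements, and a lower bound for
approximating the state need not apply. We ask how far
Theorem~\ref{thm-jn} can be improved given this freedom.

\begin{definition}
An \emph{experiment\/} with~$\ell$-bit outcomes consists of finitely many
states~$(\rho_x : x \in \cX)$ and POVMs~$(M^y : y \in \cY)$ on a finite
dimensional space, with outcomes in~$\cB = \set{0,1}^\ell$. Its
\emph{statistics\/} are the distributions~$p_{xy}(b) = \tr(M^y_b \rho_x)$.
It has \emph{divergence\/} at most~$d$ if some state~$\sigma$
satisfies~$\support(\rho_x) \subseteq \support(\sigma)$
and~$\sD(\rho_x\|\sigma) \leq d$ for all~$x$. It has \emph{cost\/} at
most~$c$ if all the~$\rho_x$ are~$c$-substates of one state. A
\emph{$\delta$-simulation\/} of it is an experiment, on any space, whose
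statistics are within total variation distance~$\delta$ of~$p_{xy}$ for
all~$x,y$.
\end{definition}

Cost is essentially communication. By a \emph{protocol\/} we mean one in
which Alice has~$x$, Bob has~$y$, they share entanglement and exchange
classical bits, and Bob produces the output. In a one-way protocol
with~$c$ bits, Bob's final states are~$c$-substates of his initial state
tensored with a uniformly random message. Conversely, an experiment of
cost~$c$ is reproduced within~$\eta \leq 1/2$ by a one-way protocol
with~$c + O(\log(1/\eta))$ bits. The parties
share~$\lceil 2^c \ln(1/\eta) \rceil$ purifications of the dominating
state, and Alice names one on which her measurement succeeded. We refer to
this as \emph{rejection sampling\/}~\cite{JRS08}.

Let~$\sC(d,\ell,\delta)$ be the infimum of all~$c$ such that every
experiment with~$\ell$-bit outcomes and divergence at most~$d$ has
a~$\delta$-simulation of cost at most~$c$. Theorem~\ref{thm-jn} gives
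\begin{equation}
\label{eq-jn}
\sC(d,\ell,\delta) \quad \leq \quad
  \frac{d}{\delta^2} + \log \frac{1}{1-\delta^2} \enspace.
\end{equation}
Our main result identifies this quantity for small error.

\begin{theorem}
\label{thm-main}
As~$\delta \to 0$, uniformly over reals~$d \geq 1$ and
integers~$\ell \geq 1$, we have~$\sC(d,\ell,\delta) = (1+o(1))\,\Gamma$,
where
\[
\Gamma \quad \defeq \quad
\min \set{ \frac{d}{\delta^2}, \;\; \frac{\ell}{2} +
  \sqrt{ \frac{\ell^2}{4} + \frac{(1-2^{-\ell})^2 d^2}{\delta^2} } }
\enspace.
\]
For the experiments that give the lower bound, even interactive protocols
need~$(1-o(1))\,\Gamma$ bits in the worst case to reproduce the statistics
within~$\delta$.
\end{theorem}

So for~$\ell \geq d/\delta^2$, no change of states or measurements
improves on Eq.~\eqref{eq-jn}, even in the leading constant.
For~$\ell = O(d/\delta)$, on the other hand, the gap between the quantum
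and classical theorems shrinks to a constant factor. We also prove this
improvement in a non-asymptotic form.

\begin{theorem}
\label{thm-linear}
For all~$d, \ell \geq 1$ and~$\delta \in (0,1/2]$,
\[
\sC(d,\ell,\delta) \quad \leq \quad (1-2^{-\ell})\, \frac{d}{\delta}
  + \ell + O\!\left( \log \frac{d}{\delta} \right) \enspace.
\]
\end{theorem}

Both bounds carry over to the direct sum problem.
Let~$f \subseteq \cX \times \cY \times \cB$ be a relation in which every
input has a valid output. Let~$\sQ_\eps(f)$ be the least number of bits in
a one-way protocol for~$f$ with error at most~$\eps$ on every input.
Let~$\sA_\eps(f)$ be the infimum over~$n$ of the number of bits per
instance in a one-way protocol for~$n$ instances, in which each answer has
error at most~$\eps$ on every input. Jain \emph{et al.\/}~\cite{JRS08}
proved a direct sum theorem that loses a factor of~$1/\delta^3$ when the
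error increases by~$\delta$. Using Eq.~\eqref{eq-jn} reduces the loss
to~$1/\delta^2$.

\begin{corollary}
\label{cor-sum}
For every relation~$f$ with~$\ell$-bit outputs, $\eps \in [0,1)$,
and~$\delta \in (0,1/2]$,
\[
\sQ_{\eps+\delta}(f) \quad \leq \quad
  \ell + O\!\left( \frac{\sA_\eps(f) + 1}{\delta} \right) \enspace.
\]
On the other hand, for every~$\delta \in (0,1/20]$ and~$\ell \geq 3$ there
is a relation~$f$ with~$\ell$-bit outputs such that,
for~$\eps = 1/4 - 2\delta$, we have~$\sA_\eps(f) \leq 36\,\delta^2 \ell + 2$
and~$\sQ_{\eps+\delta}(f) \geq \ell - O(\log(\ell/\delta))$.
\end{corollary}

Classically, the factor~$1/\delta$ disappears if we count the expected
number of bits~\cite{HJMR10}. Anshu, Garg, Harrow, and Yao~\cite{AGHY}
showed that this fails for the transfer of quantum states. They
constructed ensembles in dimension~$n$ with constant Holevo information
that need~$\Omega(\log n / \log\log n)$ expected bits at an error of
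order~$1/\log^4 n$, even with interaction. We show that this obstacle does
not arise for measurements with short outcomes.

\begin{theorem}
\label{thm-expected}
Consider an experiment with~$\ell$-bit outcomes, a state~$\sigma$ whose
support contains that of every~$\rho_x$, and~$\delta \in (0,1/2]$. There
is an interactive protocol that reproduces every~$p_{xy}$ within~$\delta$,
and whose expected communication on input~$(x,y)$ is
\[
O\big( \sS(\rho_x \| \sigma) + \ell + \log(1/\delta) \big) \enspace.
\]
The term~$\ell$ is necessary. For all large~$\ell$, there is an experiment
with~$\sS(\rho_x\|\sigma) \leq 2$ for all~$x$, for which
error~$1/(8\ell)$ requires~$\ell/2 - O(\log \ell)$ expected bits on some
input.
\end{theorem}

When~$x$ is random and~$\sigma$ is the average state, the first term
averages to the Holevo information. For the ensembles of Ref.~\cite{AGHY}
and constant~$\ell$, the cost thus drops to~$O(\log\log n)$.

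Work on smooth entropies since Ref.~\cite{JN12}, such as
Refs.~\cite{ABJT19,RLD25}, has sharpened the bounds for approximating the
state itself, but has not removed the square. The closest precedent we
know for our simulations is due to Stark and Harrow~\cite{SH}, who
extended Winter's work on identification~\cite{Winter04}. They use
Gaussian random matrices to reduce the dimension of experiments in which
all but one element of each POVM has (approximately) low rank. We borrow
this tool, but need no assumption on the ranks.

For the lower bound (Section~\ref{sec-lower}), we use states with a small
amplitude on a large subspace, as in Ref.~\cite{AGHY}. We design
measurements that turn this amplitude into a correlation between the
outcome and one coordinate of Bob's input, and show that such a
correlation is expensive to produce by any means. For the upper bound
(Section~\ref{sec-upper}), we observe that the square root comes from
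interference between the part of the state that is kept and the part that
is discarded. Under a measurement with~$2^\ell$ outcomes, an
$n$-dimensional subspace interferes only with a subspace of
dimension~$2^\ell n$. Alice does not know this subspace, but a random
sketch of her state lets Bob recover the component in it.
Corollary~\ref{cor-sum} and Theorem~\ref{thm-expected} are proved in
Section~\ref{sec-comm}.

\section{A lower bound based on interference}
\label{sec-lower}

In our examples Bob's input is a table~$y \in \Sigma^{\cX}$ over a finite
alphabet~$\Sigma$, and Alice's input is a position in the table. A
\emph{score\/} is a family of real functions~$g_x$ on~$\Sigma \times \cB$,
each with values in an interval of length~$1$, such
that~$\sum_{r \in \Sigma} g_x(r,b) = 0$ for all~$x,b$. The \emph{value\/}
at~$x$ of statistics~$(q_{xy})$ is the expectation of~$g_x(y_x,b)$ for
uniformly random~$y$ and~$b \sim q_{xy}$.

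The first lemma says that a positive value everywhere costs nearly as much
as sending~$x$. It combines the guessing of transcripts with the
information bound for random access codes~\cite{Nayak99}, in the manner of
the privacy trade-off of Ref.~\cite{JRS09}.

\begin{lemma}
\label{lem-score}
Suppose that an experiment of cost~$c$, or an interactive protocol with at
most~$c$ bits, has value at least~$v > 0$ at every~$x$. Then
\[
c \quad \geq \quad \log \size{\cX} - \log(\ell+1) - 2 \log(1/v) \enspace.
\]
\end{lemma}
\begin{proof}
Let~$(q_{xy})$ be the statistics. In both cases there is a process of the
following form. The parties share a fixed state, of which Alice holds the
register~$E$. Bob makes a measurement depending on~$y$, and
obtains~$b \in \cB$ and a bit~$e$. Alice then makes a measurement on~$Ee$
depending on~$x$, and accepts or rejects. For all~$x,y,b$, the probability
that Bob obtains~$b$ and Alice accepts is~$2^{-c} q_{xy}(b)$.

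For an experiment, they share a purification of the dominating state, and
the bit~$e$ is not used. For a protocol, we may assume that every
transcript has exactly~$c$ bits. They share, in addition to their
entanglement, a uniformly random transcript. Each party runs the protocol
with the incoming bits read from this transcript, and checks that the
outgoing bits agree with it. The bit~$e$ records Bob's check, and Alice
accepts if both checks pass.

Let~$y$ be uniform, and let~$\sI$ denote mutual information. Since~$E$ is
independent of~$y$ and~$b,e$ are classical, $\sI(y : Ebe) \leq \ell+1$.
The coordinates of~$y$ are independent,
so~$\sI(y_x : Ebe) \leq (\ell+1)/\size{\cX}$ for some~$x$. Let~$a$ be
Alice's decision for this~$x$. By data processing and the chain rule,
\[
\frac{\ell+1}{\size{\cX}} \quad \geq \quad \sI(y_x : b \mid a)
  \quad \geq \quad 2^{-c}\; \sI(y_x : b \mid a = \text{accept}) \enspace.
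\]
Given acceptance, $y$ is uniform and~$b \sim q_{xy}$. By the Pinsker
inequality, the law of~$(y_x,b)$ is then within total variation
distance~$\sqrt{2^c(\ell+1)/\size{\cX}}$ of the product of its marginals.
The function~$g_x$ has mean~$0$ under the product, so~$v$ is at most this
distance.
\end{proof}

Next we define the states. Let~$K,J \geq 1$ be integers, and
let~$0 \leq \tau \leq w \leq 1$ with~$w > 0$. The space has an orthonormal
basis consisting of~$\ket{\bot}$ and~$\ket{z,j}$ for~$1 \leq z \leq K$
and~$0 \leq j \leq J$. For~$(z,j) \in \cX = [K] \times [J]$, let
\begin{align*}
\ket{\psi_{zj}} \quad & \defeq \quad
  \sqrt{w-\tau}\; \ket{z,0} + \sqrt{\tau}\; \ket{z,j} \enspace, \\
\rho_{zj} \quad & \defeq \quad
  (1-w) \density{\bot} + \density{\psi_{zj}} \enspace, \\
\sigma \quad & \defeq \quad (1-w) \density{\bot}
  + \frac{w-\tau}{K} \sum_z \density{z,0}
  + \frac{\tau}{KJ} \sum_{z} \sum_{j \geq 1} \density{z,j} \enspace.
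\end{align*}
Informally, the state reveals~$z$ with probability~$w$, and both~$z$
and~$j$ with probability~$\tau$. Observational divergence charges only for
the more expensive of the two events.

\begin{lemma}
\label{lem-div}
Let~$\omega = w$ if~$w < 1$, and~$\omega = \sqrt{\tau}$ if~$w = 1$.
Then~$\support(\rho_{zj}) \subseteq \support(\sigma)$, and for
every~$\gamma \in (0,1]$,
\[
\sD(\rho_{zj} \| \sigma) \quad \leq \quad
  (1+\gamma) \max \set{ w \log K, \; \tau \log(KJ) }
  + 17\,\omega/\gamma \enspace.
\]
\end{lemma}
\begin{proof}
Fix~$0 \preceq M \preceq \rI$, and let~$p = \tr(M\rho_{zj})$
and~$q = \tr(M\sigma)$. The triangle inequality
gives~$\sqrt{p} \leq \sqrt{p_0} + \sqrt{p_1}$, where
\begin{align*}
p_0 \quad & = \quad (1-w) \bra{\bot} M \ket{\bot}
   + (w-\tau) \bra{z,0} M \ket{z,0} \quad \leq \quad Kq \enspace, \\
p_1 \quad & = \quad \tau \bra{z,j} M \ket{z,j}
   \quad \leq \quad \min \set{\tau, \, KJq} \enspace.
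\end{align*}
Hence~$p \leq 4KJq$, which proves the claim about supports,
and~$\sqrt{p} \leq \sqrt{Kq} + \sqrt{\tau}$. We also have~$p \leq q + w$.
We bound~$p \log(p/q)$ in three cases.

If~$p \leq (1+\gamma)\tau$, it is at
most~$(1+\gamma)\,\tau \log(KJ) + 4\tau$.

If~$(1+\gamma)\tau < p \leq (1+\gamma)w$, let~$t = \sqrt{\tau/p}$, so
that~$t \leq 1 - \gamma/4$. We have~$p/q \leq K/(1-t)^2$
and~$-2\log(1-t) \leq 3t/(1-t) \leq 12t/\gamma$. So the quantity is at
most~$(1+\gamma)\, w \log K + 17\sqrt{w\tau}/\gamma$.

If~$p > (1+\gamma)w$, then~$w < 1$, and the quantity is at
most~$p \log \frac{p}{p-w} \leq \frac{3}{2} \cdot \frac{pw}{p-w}
\leq 3w/\gamma$.
\end{proof}

We now construct measurements whose value is about~$\sqrt{w\tau}$,
although~$j$ is present in the state only with probability~$\tau$.
Let~$\field$ be the field with~$2^h$ elements, and let~$m \geq 1$
satisfy~$hm \leq \ell-1$. We view~$\field^m$ as a proper subset of~$\cB$.
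Let~$J = 2^{h(m-1)}$, and identify~$[J]$ with the vectors in~$\field^m$
whose first coordinate is~$1$. Let~$\Sigma = \field$, and
let~$W \subset \field$ have density~$\alpha \in (0,1)$. The score is
\begin{equation}
\label{eq-score}
g_{zj}(r,b) \quad \defeq \quad
\begin{cases}
  \mathbf{1}[\, j \cdot b + r \in W \,] - \alpha
     & \text{if } b \in \field^m, \\
  0 & \text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}
\label{lem-meas}
There are measurements on the states~$\rho_{zj}$ whose expected score on
every input is
\[
v \quad = \quad 2\sqrt{\tau(w-\tau)\,\alpha(1-\alpha)} + \tau(1-2\alpha)
\enspace.
\]
For a suitable choice of~$W$, we have~$v \geq (1 - 2^{2-h}) \sqrt{w\tau}$.
\end{lemma}
\begin{proof}
Bob first measures to obtain either~$\bot$ or the label~$z$. On~$\bot$ he
outputs a string outside~$\field^m$. On~$z$ he applies the map
\[
\ket{z,0} \;\mapsto\; 2^{-hm/2} \sum_{b \in \field^m} \ket{b} \enspace,
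\qquad
\ket{z,j} \;\mapsto\; 2^{-hm/2} \sum_{b \in \field^m}
   \frac{g_{zj}(y_{zj},b)}{\sqrt{\alpha(1-\alpha)}}\; \ket{b} \enspace,
\]
and measures~$b$. For uniform~$b \in \field^m$, the variables~$j \cdot b$
are uniform and pairwise independent. Thus~$g = g_{zj}(y_{zj},b)$ has
moments~$\expct\, g = 0$, $\expct\, g^2 = \alpha(1-\alpha)$,
and~$\expct\, g^3 = \alpha(1-\alpha)(1-2\alpha)$, and the map is an
isometry. The expected score is
\[
\expct \left[ g \left( \sqrt{w-\tau}
   + \frac{\sqrt{\tau}\; g}{\sqrt{\alpha(1-\alpha)}} \right)^{\!2} \right]
\quad = \quad v \enspace.
\]
Write~$\tau = w \sin^2\theta$ with~$\theta \in [0,\pi/2]$. Take~$\alpha$
to be the least positive multiple of~$2^{-h}$ that is at
least~$(1-\sin\theta)/2$, and write~$1-2\alpha = \sin\phi$
with~$\phi \in [0,\theta]$. Then~$\sin\theta - \sin\phi \leq 2^{1-h}$, and
\[
\frac{v}{\sqrt{w\tau}} \quad = \quad
  \cos\theta\cos\phi + \sin\theta\sin\phi
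  \quad \geq \quad \cos^2\theta + \sin^2\phi
  \quad \geq \quad 1 - 2^{2-h} \enspace.
\]
\end{proof}

For both halves of Theorem~\ref{thm-main} we set~$\gamma = \delta^{1/8}$
and~$\Lambda = d/\delta \geq 1/\delta$. Let~$\Gamma_0$ be the positive
solution of~$\Gamma_0(\Gamma_0 - \ell) = \Lambda^2$, and note
that~$\Gamma_0 \leq \ell + \Lambda$. All asymptotic estimates are
for~$\delta \to 0$ and are uniform in~$d,\ell$. From the definition
of~$\Gamma$, we have~$\Gamma \geq \Lambda/2$ and
\begin{equation}
\label{eq-regimes}
\Gamma \quad = \quad (1+o(1)) \times
\begin{cases}
  (1-2^{-\ell})\,\Lambda & \text{if } \ell \leq \gamma\Lambda
      \quad \text{(short outcomes),} \\
  \Gamma_0 & \text{if } \gamma\Lambda < \ell \leq \Lambda/\gamma
      \quad \text{(medium outcomes),} \\
  \min\set{\ell, \, d/\delta^2} & \text{if } \ell > \Lambda/\gamma
      \quad \text{(long outcomes).}
\end{cases}
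\end{equation}

\begin{proofof}{Theorem~\ref{thm-main}, lower bound}
We may assume that~$\ell \leq \lceil d/\delta^2 \rceil$. Indeed, $\Gamma$
is constant beyond this point, and padding the outcomes with zeros does
not make an experiment easier to simulate.
So~$\log(\ell+1) = O(\log\Lambda)$.

Let~$d' = (1-2\gamma)d$ and~$\delta' = (1+\gamma)\delta$. In each case we
choose the parameters so that
\[
\max \set{w\log K, \, \tau\log(KJ)} \leq d', \qquad
\omega = O(\delta/\gamma), \qquad
\log(KJ) \geq (1-o(1))\,\Gamma \enspace,
\]
and so that the value is at least~$(1-4\delta)\delta'$ at every~$x$. This
suffices. For small~$\delta$, Lemma~\ref{lem-div} bounds the divergence
by~$(1-\gamma)d + O(\gamma^6) \leq d$. Any statistics within~$\delta$ of
ours have value at least~$\gamma\delta/2$ at every~$x$.
Lemma~\ref{lem-score} then gives~$c \geq \log(KJ) - O(\log\Lambda)
\geq (1-o(1))\,\Gamma$.

\emph{Short outcomes.\/} Take~$\tau = 0$, $J = 1$,
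$w = \delta'/(1-2^{-\ell})$, and~$\log K = \lfloor d'/w \rfloor$. Here a
classical measurement suffices. Let~$\Sigma = \cB$
and~$g_x(r,b) = \mathbf{1}[r=b] - 2^{-\ell}$. Bob outputs~$y_{z1}$ on
seeing~$z$, and a fixed string on seeing~$\bot$. The value
is~$w(1-2^{-\ell}) = \delta'$.

In the other two cases we use Lemma~\ref{lem-meas}
with~$h = \lceil \log(1/\delta) \rceil$ and~$\sqrt{w\tau} = \delta'$,
which gives the required value. In these
cases~$\ell \geq \delta^{-7/8}$, so~$h = o(\ell)$.

\emph{Medium outcomes.\/} Take~$m = \lfloor (\ell-1)/h \rfloor$, so
that~$\ell' \defeq \log J = (1-o(1))\,\ell$. Let~$c'$ be the positive
solution of~$c'(c'-\ell') = (d'/\delta')^2$.
Then~$c' = (1-o(1))\,\Gamma_0$. Take~$\tau = d'/c'$,
$w = d'/(c'-\ell')$, and~$\log K = \lfloor c'-\ell' \rfloor$.
Then~$c'-1 \leq \log(KJ) \leq c'$
and~$w = \delta'^2 c'/d' = O(\delta/\gamma)$.

\emph{Long outcomes.\/} Take~$w = K = 1$ and~$\tau = \delta'^2$, so
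that~$\omega = \delta'$. Let~$m$ be the largest integer
with~$hm \leq \min\set{\ell-1, \, d'/\tau}$.
Then~$\log J = (1-o(1)) \min\set{\ell, \, d/\delta^2}$.
\end{proofof}

\section{A simulation based on sketching}
\label{sec-upper}

We combine experiments in three ways. First, tensor products add costs.
Second, the statistics of cost at most~$c$ form a convex set, by taking
weighted direct sums. As this set lies in a finite dimensional space, it
contains the expectation of any random element of it, so shared randomness
is free. Third, Alice may choose between two experiments of cost at
most~$c$ with probabilities that depend on~$x$. A direct sum realizes this
with cost at most~$c+1$.

We need a standard estimate for Gaussian
matrices~\cite[Theorem~II.13]{DS01}. If an~$N \times n$ matrix
with~$N \geq n$ has independent real Gaussian entries with mean~$0$ and
variance~$1/N$, then with probability at least~$1 - 2\exp(-t^2/2)$ all its
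singular values are within~$(\sqrt{n}+t)/\sqrt{N}$ of~$1$. A complex
subspace of dimension~$n$ lies in the complex span of~$2n$ real vectors.
So for~$\beta \in (0,1/2]$ and some~$N = O(n/\beta^3)$, a Gaussian
map~$G : \cH \to \complex^N$ has the following property:
\begin{itemize}
\item[$(*)$] for every fixed subspace~$V$ of dimension at most~$n$, with
probability at least~$1-\beta$ all singular values of~$G$ restricted
to~$V$ lie in~$[1-\beta, 1+\beta]$.
\end{itemize}

The next lemma lets Bob measure the part of Alice's state that lies in a
subspace known only to him. Its cost is governed by the dimension of that
subspace, scaled by the size of the eigenvalues of her state.

\begin{lemma}
\label{lem-sketch}
For~$k$ in a finite set, let~$a_k > 0$, and let~$m_k \geq 0$ be integers.
Let~$0 \preceq A_{xk} \preceq \rI$ satisfy~$\sum_k a_k \tr A_{xk} \leq 1$
for all~$x$. Let~$T_{ykb} \succeq 0$, for~$b$ in a finite set, be such
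that~$Q_{yk} = \sum_b T_{ykb}$ is a projection of rank at most~$m_k$. For
every~$\eta \in (0,1/2]$ there is an experiment of cost at most
\[
\log \Big( 1 + \sum_k a_k m_k \Big) + O(\log(1/\eta))
\]
whose statistics are within total variation distance~$\eta$ of the
following: output~$b$ with probability~$\sum_k a_k \tr(T_{ykb} A_{xk})$,
and output ``fail'' with the remaining probability.
\end{lemma}
\begin{proof}
We discard the indices with~$m_k = 0$. Consider one index~$k$, and drop
the subscripts. Let~$r = \lceil m/\eta \rceil$, and take~$G$ as in~$(*)$
with~$n = r+m$ and~$\beta = \eta/14$, so that~$N = O(m/\eta^4)$. For a
projection~$\Pi$, let~$U_\Pi$ be the partial isometry in the polar
decomposition of~$G\Pi$.

Suppose~$\Pi$ has rank at most~$r$, and apply~$(*)$ to the sum of the
ranges of~$\Pi$ and~$Q$. With probability at least~$1-\beta$,
\[
\norm{U_\Pi - G\Pi} \leq \beta, \qquad
\norm{U_Q - GQ} \leq \beta, \qquad
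\| Q G^\dagger G \Pi - Q\Pi \| \leq 3\beta \enspace,
\]
and hence~$\| U_Q^\dagger U_\Pi - Q\Pi \| \leq 6\beta$.
Both~$U_Q^\dagger U_\Pi$ and~$Q\Pi$ are contractions of rank at
most~$\tr\Pi$. So the trace norm
of~$U_Q^\dagger U_\Pi U_\Pi^\dagger U_Q - Q\Pi Q$ is at
most~$12\beta \tr\Pi$ in this event, and at most~$2\tr\Pi$ always. Its
expectation is therefore at most~$\eta \tr\Pi$.

If~$\tr A \leq r$, then~$A$ is a convex combination of projections~$\Pi$
of rank at most~$r$, since the polytope defined by~$0 \leq \lambda_i \leq 1$
and~$\sum_i \lambda_i \leq r$ has integral vertices. Fix such a
combination, and let~$\tilde{A}$ be the same combination of the
operators~$U_\Pi U_\Pi^\dagger$. If~$\tr A > r$, let~$\tilde{A} = 0$, and
note that~$\tr(QAQ) \leq m \leq \eta \tr A$. In both cases~$\tilde{A}$
does not depend on~$Q$, and
\[
0 \preceq \tilde{A} \preceq \rI_N, \qquad
\tr\tilde{A} \leq \tr A, \qquad
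\expct \trnorm{ U_Q^\dagger \tilde{A}\, U_Q - QAQ } \leq \eta \tr A
\enspace.
\]

Now let Alice's state be~$\bigoplus_k a_k \tilde{A}_{xk}$, with the
missing trace placed on one extra dimension. It is dominated
by~$\left( \bigoplus_k a_k \rI_{N_k} \right) \oplus 1$, whose trace gives
the claimed cost. Bob's POVM element for~$b$
is~$\bigoplus_k U_{Q_{yk}} T_{ykb}\, U_{Q_{yk}}^\dagger$, and the
remainder of the identity is assigned to ``fail''. After we average over
the Gaussian maps, the absolute errors in the probabilities of the
outcomes~$b$ sum to at most~$\eta \sum_k a_k \tr A_{xk} \leq \eta$. This
bounds the total variation distance.
\end{proof}

To apply the lemma we need to know how much of~$\rho_x$ lies
where~$\sigma$ is much smaller. Take spectral
decompositions~$\rho_x = \sum_i \lambda_i \density{u_i}$
and~$\sigma = \sum_j \mu_j \density{v_j}$, and define the \emph{tail\/}
\[
\eps_x(\kappa) \quad \defeq \quad
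  \sum_{i,j} \size{\braket{u_i}{v_j}}^2
  \max \set{ \lambda_i - \kappa\mu_j, \, 0 } \enspace.
\]
The bounds below rest on the distribution of Nussbaum and
Szko{\l}a~\cite{NS09} and on a test due to Li~\cite{Li14}. We include the
short argument.

\begin{lemma}
\label{lem-tail}
Suppose~$\support(\rho_x) \subseteq \support(\sigma)$.
If~$\sD(\rho_x\|\sigma) \leq d$ and~$\eps \in (0,1]$,
then~$\eps_x(2^{d/\eps}/\eps) \leq \eps$. Moreover,
$\int_0^\infty \eps_x(2^t) \,\mathrm{d}t \leq \sS(\rho_x\|\sigma) + 1$.
\end{lemma}
\begin{proof}
Pick~$(i,j)$ with probability~$\lambda_i \size{\braket{u_i}{v_j}}^2$, and
let~$Z = \log(\lambda_i/\mu_j)$.
Then~$\eps_x(\kappa) \leq \Pr[Z > \log\kappa]$. We
have~$\expct\, Z = \sS(\rho_x\|\sigma)$
and~$\expct \max\set{-Z,0} \leq \expct\, 2^{-Z} \leq 1$, which gives the
second claim.

For the first, order the~$\lambda_i$ increasingly, and let~$R_i$ project
onto the span of the~$\ket{v_j}$ with~$\kappa\mu_j < \lambda_i$. Let~$M$
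project onto the span of all the vectors~$R_i\ket{u_i}$. Then
\[
\tr(M\rho_x) \quad \geq \quad \sum_i \lambda_i \norm{R_i \ket{u_i}}^2
  \quad = \quad \Pr[Z > \log\kappa] \enspace.
\]
The ranges of the~$R_i$ increase with~$i$. So the Gram--Schmidt process
yields an orthonormal basis for the range of~$M$ with at most one vector
for each~$i$, and this vector lies in the range of~$R_i$.
Hence~$\tr(M\sigma) \leq \sum_i \lambda_i/\kappa = 1/\kappa$.
For~$\kappa = 2^{d/\eps}/\eps$, the inequality~$\tr(M\rho_x) > \eps$ would
now imply~$\sD(\rho_x\|\sigma) > d$.
\end{proof}

We next split the statistics into a part that can be sketched and a part
whose mass is at most the tail, rather than its square root. By the
Naimark theorem we may assume that all the~$M^y$ are projective, since
appending a pure ancilla changes neither divergence nor relative entropy.

Only finitely many values of~$\kappa$ are used in any one construction.
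Cut~$(0,\infty)$ at the eigenvalues of all the operators~$\rho_x$
and~$\kappa\sigma$. Index the resulting bounded open intervals by~$k$, and
let~$a_k$ be their lengths. Let~$\Pi_{xk}$ and~$P_k$ project onto the
eigenspaces of~$\rho_x$ and~$\kappa\sigma$, respectively, whose
eigenvalues lie above the~$k$th interval. Then
\[
\rho_x = \sum_k a_k \Pi_{xk} \enspace, \qquad
\sum_k a_k \tr P_k = \kappa \enspace, \qquad
\sum_k a_k \tr \big( \Pi_{xk} (\rI - P_k) \big) = \eps_x(\kappa)
\enspace.
\]
Let~$Q_{yk}$ project onto the sum over~$b$ of the ranges of~$M^y_b P_k$.
This projection commutes with each~$M^y_b$,
satisfies~$Q_{yk} \succeq P_k$, and has rank at most~$2^\ell \tr P_k$.
Both~$P_k$ and~$Q_{yk}$ increase with~$\kappa$.

We suppress~$x,y$, and write~$\hat{\rho} = \bigoplus_k a_k \Pi_{xk}$,
$P = \bigoplus_k P_k$, and~$Q = \bigoplus_k Q_{yk}$. We let~$M_b$ act on
each summand. The operator~$\xi = (\rI-P)\,\hat{\rho}\,(\rI-P)$ is known
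to Alice and has trace~$\eps_x(\kappa)$. The distribution~$p = p_{xy}$ is
the sum of the two non-negative measures
\[
\pin(b) \;\defeq\; \tr(M_b\, Q\, \hat{\rho}) \enspace, \qquad
\pout(b) \;\defeq\; \tr\big( M_b (\rI-Q)\, \hat{\rho} \big)
   \;=\; \tr\big( M_b (\rI-Q)\, \xi \big) \enspace.
\]
In particular, $\pout(\cB) \leq \eps_x(\kappa)$. For~$\kappa \geq 1$,
Lemma~\ref{lem-sketch} with~$A_{xk} = \Pi_{xk}$
and~$T_{ykb} = M^y_b Q_{yk}$ reproduces~$\pin$ within~$\eta$ at
cost~$\log\kappa + \ell + O(\log(1/\eta))$. We call this experiment the
\emph{sketch\/}.

\medskip

\begin{proofof}{Theorem~\ref{thm-linear}}
Let~$\eta = \delta^2/(2d)$, $\eps = (\delta-\eta)/(1-2^{-\ell})$,
and~$\kappa = 2^{d/\eps}/\eps$. We use the sketch, and output a uniformly
random string on failure. Every distribution on~$\cB$ is
within~$1-2^{-\ell}$ of uniform, and~$\pout(\cB) \leq \eps$ by
Lemma~\ref{lem-tail}. So the error is at
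most~$(1-2^{-\ell})\,\eps + \eta = \delta$. The bound on the cost follows,
as~$d/\eps \leq (1-2^{-\ell})\, d/\delta + 1$.
\end{proofof}

For medium outcomes this loses a constant factor, because it makes no
attempt to reproduce~$\pout$. To do better, Alice occasionally sends a
truncation of~$\xi$ in place of the sketch. She also sends a crude copy of
her state, which Bob uses in case of failure.

\begin{lemma}
\label{lem-refined}
Let~$0 < \tau \leq w \leq 1$ and~$\nu,\eta \in (0,1/2]$. Every experiment
with~$\ell$-bit outcomes and divergence at most~$d$ has a simulation with
error at most~$\sqrt{w\tau} + 2w\nu + w^2 + 2\eta$ and cost at most
\[
\max \set{ \frac{d}{w} + \ell, \; \frac{d}{\tau} } + \frac{d}{\nu^2}
  + O\!\left( \log \frac{1}{\eta\tau} \right) \enspace.
\]
\end{lemma}
\begin{proof}
Define~$P,Q,\xi$ with~$\kappa = 2^{d/w}/w$. Define~$P' \succeq P$ in the
same way as~$P$, with~$\kappa' = 2^{d/\tau}/\tau$.
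Let~$w_x = \eps_x(\kappa) \leq w$ and~$\tau_x = \eps_x(\kappa') \leq \tau$.
The operator~$P'\xi P'$ has trace~$w_x - \tau_x$. It is dominated
by~$\bigoplus_k a_k P'_k$, which has trace~$\kappa'$.

We define a second experiment, of cost at most~$\log(1 + \kappa'/\eta)$.
If~$w_x - \tau_x \geq \eta$, the state
is~$\zeta = P'\xi P'/(w_x-\tau_x)$. Bob measures it with the
operators~$M_b(\rI-Q)$, and fails on~$Q$. Otherwise the state is an extra
basis vector, on which he always fails. Let~$r(b)$ be the probability of
the outcome~$b$, and let~$e = w_x r - \pout$. We claim that
\begin{equation}
\label{eq-e}
\size{e(S)} \quad \leq \quad \sqrt{w\tau} + \eta
\qquad \text{for every } S \subseteq \cB \enspace.
\end{equation}
In the first case, $\zeta$ is the normalized projection of the
state~$\xi/w_x$ onto a subspace of probability~$1 - \tau_x/w_x$. The
fidelity of the two is at least this probability~\cite[Lemma~4]{JN12},
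so~$\size{e(S)} \leq w_x \sqrt{\tau_x/w_x} \leq \sqrt{w\tau}$. In the
second case, $\size{e(S)} \leq w_x < \tau + \eta$. This proves the claim.

Alice uses the sketch with probability~$1-w_x$, and the second experiment
with probability~$w_x$. In a separate register she supplies the state
given by Theorem~\ref{thm-jn} for~$\eps = \nu^2$. Measuring it with~$M^y$
gives a distribution~$p^*$ within~$\nu$ of~$p$, and Bob outputs this
outcome in case of failure. The total cost is as claimed.

At the price of an error of~$\eta$, we may treat the sketch as exact. The
probability~$\varphi$ of failure is then at most~$2w$, and the output has
distribution
\[
q \quad = \quad (1-w_x)\,\pin + w_x r + \varphi\, p^*
  \quad = \quad (1-w_x)\, p + w_x\, \pout + e + \varphi\, p^* \enspace.
\]
Comparing total masses gives~$\varphi - w_x = -e(\cB) - w_x \pout(\cB)$.
Hence
\[
q - p \quad = \quad \big( e - e(\cB)\, p \big) + \varphi\,(p^* - p)
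   + w_x \big( \pout - \pout(\cB)\, p \big) \enspace.
\]
On a set~$S$, the first term
equals~$(1-p(S))\, e(S) - p(S)\, e(\cB \setminus S)$. By Eq.~\eqref{eq-e}
its magnitude is at most~$\sqrt{w\tau} + \eta$. The other two terms have
magnitude at most~$2w\nu$ and~$w^2$, respectively.
\end{proof}

\begin{proofof}{Theorem~\ref{thm-main}, upper bound}
For short outcomes, Theorem~\ref{thm-linear} matches
Eq.~\eqref{eq-regimes}. For long outcomes, the better of
Theorem~\ref{thm-linear} and Eq.~\eqref{eq-jn} does. For medium outcomes,
we apply Lemma~\ref{lem-refined} with
\[
w = \frac{(1-\gamma)\,d}{\Gamma_0 - \ell} \enspace, \qquad
\tau = \frac{(1-\gamma)\,d}{\Gamma_0} \enspace, \qquad
\nu = \gamma^3 \enspace, \qquad \eta = \delta^2 \enspace.
\]
Then~$\sqrt{w\tau} = (1-\gamma)\delta$.
Since~$\Gamma_0 \leq 2\Lambda/\gamma$, we have~$w \leq 2\delta/\gamma$
and~$\tau = \Omega(\gamma\delta)$. The error
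is~$(1-\gamma)\delta + O(\gamma^2\delta)$, which is at most~$\delta$ for
small~$\delta$. The cost is at most~$\Gamma_0/(1-\gamma) + \gamma^2\Lambda
+ O(\log(1/\delta)) = (1+o(1))\,\Gamma_0$.
\end{proofof}

\section{Direct sums and expected communication}
\label{sec-comm}

The first part of Corollary~\ref{cor-sum} follows the information
theoretic argument of Ref.~\cite{JRS08}, with Theorem~\ref{thm-linear} as
the compression step. The second part turns the score in
Eq.~\eqref{eq-score} into a relation.

\medskip

\begin{proofof}{Corollary~\ref{cor-sum}}
Fix a protocol with~$c$ bits for~$n$ instances, and draw Alice's inputs
independently from a distribution~$\mu$ of full support. Bob's state has
at most~$c$ bits of information about them, and hence at most~$c/n$ about
some one instance. Average over Alice's other inputs, and fix Bob's other
inputs. This gives an experiment that solves~$f$ with error at most~$\eps$
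on every input, and whose average state~$\sigma$
satisfies~$\expct_\mu\, \sS(\rho_x\|\sigma) \leq c/n$.

Consider the set of all finite
vectors~$(\sS(\rho_x\|\sigma))_{x \in \cX}$ arising from an experiment
that solves~$f$ with error at most~$\eps$ and a state~$\sigma$. It is
convex, by taking direct sums. The infimum of the~$\mu$-average over this
set is at most~$c/n$ for every~$\mu$ of full support. As the entries are
non-negative, the same holds for every~$\mu$. By the separating hyperplane
theorem, some vector in the set has all its entries below~$c/n+1$. The
corresponding experiment has divergence at most~$c/n+2$.
Theorem~\ref{thm-linear} and rejection sampling, each with
error~$\delta/2$, now give the first claim.

For the second claim we use Lemma~\ref{lem-meas} with~$w = K = 1$,
$h = 2$, $m = \lfloor (\ell-1)/2 \rfloor$, $\alpha = 3/4$,
and~$\tau = 9\delta^2$. An output~$b$ is valid if~$b \in \field^m$
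and~$j \cdot b + y_{1j} \in W$. The measurement succeeds with
probability~$3/4 + v$, where
\[
v \quad = \quad \tfrac{3\sqrt{3}}{2}\, \delta \sqrt{1-9\delta^2}
  - \tfrac{9}{2}\, \delta^2 \quad > \quad 2\delta \enspace.
\]
As~$n \to \infty$, a product of~$n$ of the states~$\ket{\psi_{1j}}$ has
all but~$o(1)$ of its weight on the basis vectors with at most~$2\tau n$
non-zero indices~$j$. There are at most~$2^n J^{2\tau n}$ of these.
Teleporting the normalized projection onto their span shows
that~$\sA_\eps(f) \leq 2 + 4\tau\ell$. A protocol for one instance with
error~$1/4 - \delta$ has value at least~$\delta$ at every~$x$.
As~$\log J \geq \ell - 4$, Lemma~\ref{lem-score} completes the proof.
\end{proofof}

With interaction, Bob can report that the sketch has failed. Alice then
sends a longer sketch of the tail alone. The length doubles each time, but
the tails decay fast enough to keep the expected total bounded.

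\medskip

\begin{proofof}{Theorem~\ref{thm-expected}}
Alice first announces~$d = \lceil \sS(\rho_x\|\sigma) \rceil + 1$ in
unary. For~$s \geq 1$, let~$P^s, Q^s, \xi^s$ be the operators of
Section~\ref{sec-upper} for~$\log\kappa = 2^s d$.
Let~$P^0 = Q^0 = 0$ and~$\xi^0 = \hat{\rho}$, and
write~$\eps_s = \tr\xi^s$. By the assumption on supports, $\eps_s = 0$ for
all large~$s$. The tail is non-increasing in~$\kappa$, so
Lemma~\ref{lem-tail} gives~$\sum_{s \geq 1} 2^{s-1} d\, \eps_s \leq d$.
Since~$\eps_0 = 1$,
\begin{equation}
\label{eq-charge}
\sum_{s \geq 1} 2^s \eps_{s-1} \quad \leq \quad 6 \enspace.
\end{equation}

We begin with an ideal process, which starts at level~$1$. In a
\emph{trial\/} at level~$s$, Bob receives the
state~$\xi^{s-1}/\eps_{s-1}$ and measures it. On the outcome~$Q^{s-1}$ he
asks for another trial at level~$s$. On~$M_b(Q^s - Q^{s-1})$ he
outputs~$b$. On~$\rI - Q^s$ he asks to advance to level~$s+1$. Let
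\[
p_s(b) = \tr\big( M_b (Q^s - Q^{s-1})\, \hat{\rho} \big) \enspace,
\qquad
\varphi_s = \tr\big( (\rI - Q^s)\, \hat{\rho} \big) \leq \eps_s \enspace.
\]
As~$Q^{s-1} \succeq P^{s-1}$, a trial outputs~$b$ with
probability~$p_s(b)/\eps_{s-1}$ and advances with
probability~$\varphi_s/\eps_{s-1}$. These probabilities add up
to~$\varphi_{s-1}/\eps_{s-1}$. By induction, level~$s$ is reached with
probability~$\varphi_{s-1}$, the process outputs~$b$ at this level with
probability~$p_s(b)$, and the expected number of trials at this level is
at most~$\eps_{s-1}$. The output therefore has
distribution~$\sum_s p_s = p$. Charge~$2^s$ for each trial at level~$s$.
By Eq.~\eqref{eq-charge}, the expected total charge is at most~$6$.

Let~$T = 18/\delta$. Alice stops the process, and Bob outputs a fixed
string, if the next trial would take the total charge above~$T$, or if it
is at a level with~$\eps_{s-1} < \delta/3$. The first event has
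probability at most~$\delta/3$ by the Markov inequality. So does the
second, since the first such level is reached with
probability~$\varphi_{s-1} \leq \eps_{s-1}$.

We implement the remaining trials with Lemma~\ref{lem-sketch}. We use the
weights~$3a_k/\delta$ in place of~$a_k$, and the operators
\[
A_{xk} \quad = \quad \frac{\delta}{3\,\eps_{s-1}}\,
   (\rI - P^{s-1}_k)\, \Pi_{xk}\, (\rI - P^{s-1}_k)
   \quad \preceq \quad \rI \enspace.
\]
The measurement operators for repeating and for the outputs sum to~$Q^s$,
and we read ``fail'' as a request to advance. After rejection sampling, a
trial is reproduced within~$\delta/(3T)$
using~$2^s d + \ell + O(\log(1/\delta))$ bits, including Bob's reply.
There are at most~$T$ trials. So the real process and the stopped ideal
process can be coupled to agree except with probability~$\delta/3$. The
total error is at most~$\delta$, and the expected charge of the real
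process is at most~$6 + T\delta/3 = 12$. Each unit of charge accounts
for~$O(d + \ell + \log(1/\delta))$ bits, which proves the upper bound.

For the lower bound we use Lemma~\ref{lem-meas} with~$w = K = 1$,
$h = \lceil \log\ell \rceil$, $m = \lfloor (\ell-1)/h \rfloor$,
$\tau = 2^{-h}$, and~$\alpha = 1-\tau$.
Then~$\sS(\rho_{1j}\|\sigma) \leq 1 + \tau\log J \leq 2$. The amplitude of
an outcome with~$j \cdot b + y_{1j} \notin W$ is proportional
to~$\sqrt{1-\tau} - \sqrt{\tau\alpha/(1-\alpha)} = 0$. So the outcome
always lies in~$\field^m$ and has score~$\tau$.

Suppose a protocol has error~$\delta = 1/(8\ell) \leq \tau/4$ and expected
communication at most~$c$ on every input. Cut it off after~$2c$ bits, with
an output outside~$\field^m$ if it has not finished. The output now lies
in~$\field^m$ with probability at least~$1/2 - \delta$, and has the
negative score~$\tau - 1$ with probability at most~$\delta$. The value is
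thus at least~$\tau(1/2-\delta) - \delta \geq \tau/8$.
Lemma~\ref{lem-score} gives~$2c \geq \ell - O(\log\ell)$.
\end{proofof}

\section{Conclusion}

We found, to leading order for small error, the best substate theorem for
the statistics of measurements with a given outcome length. The
factor~$1/\delta^2$ that comes from the theorem of Jain and Nayak is
forced by experiments with classical inputs and outputs, but only when the
outputs are about as long as the compressed message. For short outputs,
quantum messages compress with the classical dependence on the error.

We have not determined the leading constant for a fixed error~$\delta$,
and we do not know whether interaction is needed in
Theorem~\ref{thm-expected}. Our simulations also rely on the message being
measured as soon as it arrives. It would be interesting to know whether
sketching helps in protocols with several rounds of quantum messages.

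\end{document}
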